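# Sharp Approximation Rates for Marginalizable Density Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginalizable density model approximator (MDMA) of Gilboa, Pakman and Vatter builds a $d$-dimensional CDF from $m$ learned univariate CDFs per variable and a nonnegative tensor. Its universality theorem does not say how large $m$ must be. We determine the worst-case uniform error, including its leading constant. As $d\to\infty$, the error is $(1+o(1))\,d/(4m)$, uniformly over all $m$ above an explicit threshold of size $d^{1+o(1)}$. Narrower models behave differently. Every distribution can be approximated to any fixed accuracy with only $m=o(d)$ factors per variable, whereas for $2\le m\le d^{1-\delta}$ the worst-case error tends to the trivial value $1/2$. The upper bounds use one hidden layer, and the lower bounds hold for arbitrary monotone factors.

## 1 Introduction

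Marginals and conditionals are easy to compute when a joint CDF is a linear combination of products of univariate CDFs. The MDMA [1] uses this structure, with monotone neural networks as the univariate factors. Its main approximation result [1, Proposition 3] is that such models are dense among absolutely continuous CDFs in the uniform norm, provided that the number $m$ of factors per variable (the *width*) and the sizes of the networks may grow without bound.

Classical constructions turn this into an error bound of order $d/m$ by placing the factors at equally spaced marginal quantiles. An MDMA has much more freedom, since its factors can overlap, be multimodal, and adapt to the joint distribution. This raises the question of whether learning the factors improves the dependence on $m$ or on $d$.

In this work, we answer that question outside a window of widths of the form $d^{1+o(1)}$, and we show that the classical rate can be beaten inside it. Let $\mathcal E(m,d)$ be the error of the best MDMA of width $m$ for the worst target. For $m=\lceil d^\alpha\rceil$ and $d\to\infty$, our results give

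$$
\mathcal E(m,d)=
\begin{cases}
\frac12-o(1), & 0<\alpha<1,\\[2pt]
o(1), & \alpha=1,\\[2pt]
(1-o(1))\,\dfrac{d}{4m}, & \alpha>1.
\end{cases}
$$

The last line says that, in the worst case, no choice of factors improves even the leading constant of the quantile construction. The middle line says that at linear width, adapting the factors to the joint distribution gives an error that is $o(d/m)$.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 describes what remains open. The proofs are in Appendix A.

## 2 Related work

The closest upper bounds come from checkerboard copulas, which have the form of an MDMA with fixed factors. Their uniform error is at most $d/m$ [2, proof of Theorem 4.1.5], and the bound $d/(2m)$ appears in [3]. Our upper bound $d/(4m)$ is an elementary refinement of these estimates. The main contributions here are the matching lower bound for learned factors and the two results on narrow models.

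A distribution with $m$ atoms is a limit of MDMAs of width $m$, so discrepancy theory also gives upper bounds. These are $O(\sqrt{d/m})$ by sampling [4, 5], and $O_d((\log m)^{d-1/2}/m)$ in fixed dimension [6]. The checkerboard and sampling bounds both need $m/d\to\infty$ in order to tend to zero. Strong lower bounds for point sets were recently proved by Dick [7] and Ullrich [8]. They do not apply to MDMAs, which can use $m^d$ atoms and can approximate any product distribution with $m=1$.

Low-rank models of densities and CDFs are studied statistically in [9, 10], and size lower bounds for sum-product networks appear in [11]. We know of no earlier lower bound that gives the dependence on $d$ for the class considered here.

Our proofs borrow several ideas. Using lattice points on a sphere goes back to Behrend [12], and forming matchings from their translates goes back to Ruzsa and Szemerédi [13]. The piecewise linear test functions in Lemma 3 come from the classical computation of widths of Lipschitz classes (see [14]). Proposition 3 adapts the regularity argument of [13] to ordered stars, and Proposition 4 uses the graphs of Alon, Moitra and Sudakov [15].

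## 3 Approximation by Marginalizable Density Models

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$. Inequalities between vectors are coordinatewise, $\|\cdot\|_\infty$ is the supremum over $\mathbb R^d$, and $\mathcal F_d$ is the set of absolutely continuous CDFs on $\mathbb R^d$. Let $\mathcal T_{m,d}$ be the set of functions

$$
G(x)=\sum_{i_1,\dots,i_d=1}^m A_{i_1,\dots,i_d}\prod_{j=1}^d\varphi_{i_j,j}(x_j),
$$

where $A$ is nonnegative with entries summing to one, and each factor $\varphi_{i,j}:\mathbb R\to[0,1]$ is nondecreasing.

The class $\mathrm{MDMA}_{m,d,l,r,\sigma}\subset\mathcal T_{m,d}$ of [1] requires each factor to be a network with $l$ hidden layers of $r$ neurons, nonnegative weights, activation $\sigma$, and a final sigmoid. As in the proofs of [1], $\sigma$ is increasing and continuously differentiable, with limits $0$ and $1$ at $-\infty$ and $+\infty$.

**Definition 1 (Worst-case error).**

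$$
\mathcal E(m,d)=\sup_{F\in\mathcal F_d}\ \inf_{l,r}\ \inf_{G\in \mathrm{MDMA}_{m,d,l,r,\sigma}}\|F-G\|_\infty .
$$

This quantity is nonincreasing in $m$. All our lower bounds are proved for the larger class $\mathcal T_{m,d}$, so they do not depend on the architecture of the univariate networks.

### 3.2 The fixed-dimensional case

We begin with the quantile construction, which already gives the correct order in $m$.

**Proposition 1.** *For every $F\in\mathcal F_d$ and all $m,r\ge1$,*

$$
\inf_{G\in\mathrm{MDMA}_{m,d,1,r,\sigma}}\|F-G\|_\infty\le\Big(1+\frac1{2r}\Big)^2\frac{d}{4m}.
$$

*Moreover, $\frac1{16m}\le\mathcal E(m,d)\le\frac d{4m}$ for $d\ge2$.*

### 3.3 The high-dimensional case

The upper bound in Proposition 1 adds up the largest possible error in each coordinate. Our main result is that this loss is unavoidable. Put $\Lambda_d=\sqrt{\log d\,\log\log d}$.

**Proposition 2 (Sharp rate).** *For every $\eta>0$ there is $d_0$ such that, for all $d\ge d_0$ and all $m\ge d\,e^{3\Lambda_d}$,*

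$$
(1-\eta)\frac d{4m}\le\mathcal E(m,d)\le\frac d{4m}.
$$

The proof constructs a target whose CDF, on many small boxes, is a sum of nearly $d$ univariate functions. A few additional variables force the factors of any accurate model to be localized, and also let us choose the univariate summands. A dimension count then gives an error in each coordinate, and a product test shows that these errors add.

### 3.4 Narrow MDMAs

The condition on $m$ in Proposition 2 cannot be weakened to $m\ge Cd$ for any constant $C$, because of the following upper bound.

**Proposition 3 (Sublinear width suffices).** *For all $\varepsilon,\delta\in(0,1)$ there is $d_0$ with the following property. For every $d\ge d_0$ and every $F\in\mathcal F_d$, there are $m\le\delta d$ and $G\in\mathrm{MDMA}_{m,d,1,1,\sigma}$ with $\|F-G\|_\infty\le\varepsilon$.*

If the width is smaller by a power of $d$, the worst-case error is asymptotically that of a model with two distant atoms.

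**Proposition 4 (Nearly linear width is necessary).** *For every $\delta\in(0,1)$, we have $\mathcal E(m,d)\to1/2$ as $d\to\infty$, uniformly over $2\le m\le d^{1-\delta}$.*

### 3.5 The width required for universality

Let $m^*(\varepsilon,d)$ be the least $m$ with $\mathcal E(m,d)\le\varepsilon$. Since $\mathcal E$ is monotone in $m$, Propositions 1–4 give the following as $d\to\infty$.

- Uniformly over $0<\varepsilon\le e^{-4\Lambda_d}$, we have $m^*(\varepsilon,d)=(1+o(1))\,d/(4\varepsilon)$.
- For fixed $\varepsilon\in(0,1/2)$, we have $m^*(\varepsilon,d)\ge d^{1-o(1)}$ and $m^*(\varepsilon,d)=o(d)$.

## 4 Discussion

For $m\ge de^{3\Lambda_d}$, the depth of the univariate networks has no effect on the leading term of the worst-case error. One hidden layer of $r$ neurons attains that term within a factor $(1+1/(2r))^2$. These are minimax statements about CDFs: the hard targets may depend on $m$ and $d$, and particular targets can be much easier.

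Three questions remain open. We have not determined the exact constant for fixed $d$. We have not located the transition within the window $m=d^{1+o(1)}$, and inequality (10) below shows that upper bounds there constrain dense graphs made of induced matchings. Finally, like the universality theorem of [1], our upper bounds allow a general tensor $A$. The lower bounds also apply to the hierarchical Tucker subclass used in the experiments of [1], but we do not claim that Proposition 2 gives the rate for that subclass.

# Supplementary Material

## A Proofs

### A.1 Preliminaries

We use three published results.

- **Sampling** [5, Section 8.3]. There is an absolute constant $C_0$ such that the empirical CDF $F_n$ of $n$ independent draws from any CDF $F$ on $\mathbb R^d$ satisfies $\mathbb E\|F_n-F\|_\infty\le C_0\sqrt{d/n}$. This is the VC bound for lower orthants, which have VC dimension $d$.
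- **Regularity lemma** [16], in bipartite form. For every $\eta>0$ there is $R$ such that the sides $V_1,V_2$ of any bipartite graph can each be partitioned into at most $R$ parts, with $\sum|P||Q|\le\eta|V_1||V_2|$, where the sum is over pairs of parts that are not $\eta$-regular. A pair $(P,Q)$ is $\eta$-regular if its edge density is within $\eta$ of that of $(P',Q')$ whenever $P'\subseteq P$, $Q'\subseteq Q$, $|P'|\ge\eta|P|$ and $|Q'|\ge\eta|Q|$.
- **Induced matchings** [15, Theorem 2.6]. For every $\alpha>0$ there is an integer $C\ge2$ such that, for all large $n$ of the form $C^{2k}$, some graph on $n$ vertices has $(1-o(1))\binom n2$ edges, partitioned into at most $n^{1+\alpha}$ induced matchings. A matching is induced if no other edge joins two of its vertices.

By telescoping, numbers $\alpha_j,\beta_j\in[0,1]$ satisfy

$$
\prod_j\alpha_j-\prod_j\beta_j\le\sum_j(\alpha_j-\beta_j)_+ . \tag{1}
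$$

For the upper bounds, the next lemma lets us work with step functions.

**Lemma 1.** *Let $F\in\mathcal F_d$. Suppose that each factor of $G\in\mathcal T_{m,d}$ is the CDF of a distribution supported on at most $r$ points. Then*

$$
\inf_{\tilde G\in\mathrm{MDMA}_{m,d,1,r,\sigma}}\|F-\tilde G\|_\infty\le\|F-G\|_\infty .
$$

*Proof.* Fix $\tau\in(0,1)$. Let a factor $\varphi$ have jumps at $z_1<\dots<z_{r'}$ and values $0=p_0<\dots<p_{r'}=1$. Put $\theta_k=\operatorname{logit}(\tau/2+(1-\tau)p_k)$ and

$$
\tilde\varphi(x)=\operatorname{sigmoid}\Big(\theta_0+\sum_{k=1}^{r'}(\theta_k-\theta_{k-1})\,\sigma(w(x-z_k))\Big).
$$

As $w\to\infty$, this converges to $\tau/2+(1-\tau)\varphi$ uniformly outside any neighbourhood of the jumps. By monotonicity, for large $w$ we have $\varphi(x-\tau)-\tau\le\tilde\varphi(x)\le\varphi(x+\tau)+\tau$ for all $x$. Replacing every factor in this way and using (1) gives

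$$
G(x-\tau\mathbf 1)-d\tau\le\tilde G(x)\le G(x+\tau\mathbf 1)+d\tau .
$$

Since $F$ is uniformly continuous, the claim follows as $\tau\to0$. ∎

**Setting for the lower bounds.** We specify a random vector $X\in\{0,\dots,N\}^d$. The target $F$ is the CDF of $X-V$, where $V$ is independent and uniform on $(0,1)^d$. Thus $F\in\mathcal F_d$, and $F(x)=\mathbb P[X\le x]$ at integer points.

Fix any $G\in\mathcal T_{m,d}$ and let $\epsilon=\|F-G\|_\infty$. Draw $I\in[m]^d$ with law $A$. Given $I$, draw independent $Y_j\in\{0,\dots,N+1\}$ with $\mathbb P[Y_j\le y\mid I]=\varphi_{I_j,j}(y)$ for $0\le y\le N$. Write $\lambda_{i,j}=\mathbb P[I_j=i]$. Given $I_j$ alone, $Y_j$ is independent of the other coordinates of $Y$.

An *orthant* is a set $\{y:y\le x\}$ with $x\in\{0,\dots,N\}^d$. Thresholds that we do not specify equal $N$. If the indicator of a set $S$ is a sum of $k$ orthant indicators with signs $\pm1$, then

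$$
|\mathbb P[X\in S]-\mathbb P[Y\in S]|\le k\epsilon. \tag{2}
$$

### A.2 Proof of Proposition 1

Let $X\sim F$, with marginal CDFs $F_j$. The variables $U_j=F_j(X_j)$ are uniform. Let $A$ be the law of $I=(\lceil mU_j\rceil)_{j\in[d]}$. Choose points $z_{k,j}$ with $F_j(z_{k,j})=(k-\frac12)/(mr)$ for $k\in[mr]$, and let $\varphi_{i,j}$ be the CDF of the uniform law on $\{z_{k,j}:(i-1)r<k\le ir\}$. Then

$$
F(x)=\mathbb E\prod_j\mathbb 1\{U_j\le F_j(x_j)\},\qquad G(x)=\mathbb E\prod_j\varphi_{I_j,j}(x_j).
$$

Fix $j$, write $F_j(x_j)=(i-1+\theta)/m$ with $i\in[m]$ and $\theta\in[0,1]$, and put $\theta'=\varphi_{i,j}(x_j)$. Then $|\theta-\theta'|\le1/(2r)$. The $j$th terms of the two products agree almost surely unless $I_j=i$. The positive and negative parts of their difference have expectations $\theta(1-\theta')/m$ and $\theta'(1-\theta)/m$. Each is at most $(1+\frac1{2r})^2/(4m)$. Now (1) and Lemma 1 prove the first claim, and letting $r\to\infty$ gives $\mathcal E(m,d)\le d/(4m)$.

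For the lower bound, take $N=2m$, let $X_1=X_2$ be uniform on $[N]$, and set the other coordinates to zero. By (2), $\mathbb P[Y_1=Y_2=y]\ge\frac1{2m}-4\epsilon$ for each $y\in[N]$. Conditioning on $I_1$ and using Cauchy–Schwarz twice,

$$
\sum_{y\in[N]}\sqrt{\mathbb P[Y_1=Y_2=y]}\le\sum_i\sqrt{\lambda_{i,1}}\sum_y\sqrt{\mathbb P[Y_1=y\mid I_1=i]\,\mathbb P[Y_2=y\mid I_1=i]}\le\sqrt m .
$$

Hence $4m^2(\frac1{2m}-4\epsilon)\le m$, which gives $\epsilon\ge1/(16m)$. ∎

### A.3 Proof of Proposition 2

Only the lower bound remains. Fix an integer $q\ge12$, let $d$ be large in terms of $q$, and let $m\ge de^{3\Lambda_d}$. Set

$$
p=\Big\lceil2\sqrt{\tfrac{\log d}{\log\log d}}\Big\rceil,\quad k=\lceil(pd)^{1/(p-2)}\rceil,\quad L=2pk,\quad s=2q^3,\quad D=d-p-1-Ls .
$$

Then $\log k=(\frac12+o(1))\Lambda_d$ and $p\log p=(1+o(1))\Lambda_d$. In particular, $D=(1-o(1))d$, and we may assume $(1-3^{-s})^{L/q}\le1/q$. We will construct a target for which every $G\in\mathcal T_{m,d}$ has error

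$$
\epsilon\ge\Big(1-\frac{11}q\Big)\frac D{4m}. \tag{3}
$$

As $q$ is arbitrary, this proves the proposition. In proving (3), we may assume $\epsilon\le D/(4m)$.

#### A.3.1 The target distribution

The squared norm takes at most $pk^2$ values on $\{0,\dots,k-1\}^p$, and $k^{p-2}/p\ge d$. This set therefore contains distinct vectors $a_1,\dots,a_D$ of equal norm.

Let $M=q^2pk$. For an integer $M'\ge M$, define

$$
T=[M]^{p-1}\times[M'],\qquad\Omega=[M+k-1]^{p-1}\times[M'+k-1],\qquad n=|\Omega|,\qquad N=nLs .
$$

Then $T+a_j\subseteq\Omega$ for every $j$. For $M'=M$, the bound $k^{p-2}\le2^ppd$ gives

$$
q^2nL\le q^2L\,(4q^2p)^p\,pdk^2=d\,e^{(5/2+o(1))\Lambda_d}\le m .
$$

Take $M'$ maximal subject to $q^2nL\le m$. Increasing $M'$ by one at most doubles $n$, so $2q^2nL\ge m$. Also $|T|/n\ge(1-k/M)^p$. Therefore

$$
nL\le m/q^2,\qquad N\ge qm,\qquad |T|\ge(1-q^{-2})n. \tag{4}
$$

For $j\in[D]$, let $\pi_j:\Omega\to\{0,\dots,n-1\}$ be a bijection that sorts $\Omega$ by increasing $\langle a_j,\cdot\rangle$, with ties broken arbitrarily. Since $\langle a_j,a_{j'}\rangle<\langle a_j,a_j\rangle$ for $j'\ne j$,

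$$
\pi_j(t+a_{j'})<\pi_j(t+a_j)\qquad(t\in T,\ j'\ne j). \tag{5}
$$

Draw $(\omega,\ell,c)$ uniformly from $\Omega\times[L]\times[s]$. The vector $X$ has the following $d$ coordinates:

- $D$ *main* coordinates $X_j=Ls\,\pi_j(\omega)+s(\ell-1)+c$;
- $p+1$ *address* coordinates $\omega_1,\dots,\omega_p,\ell$;
- $Ls$ *selector* coordinates $\mathbb 1\{(\ell,c)=(\ell',c')\}$, indexed by $(\ell',c')\in[L]\times[s]$.

The *window* $W_j(\omega)$ is the set of $Ls$ consecutive values that $X_j$ can take given $\omega$. It splits into $L$ *blocks* $B_j(\omega,\ell)$ of $s$ values each. Windows and blocks with indices out of range are empty by convention. By the *endpoints* of a set $\{y+1,\dots,y'\}$ we mean $y$ and $y'$.

The target has the following additivity property.

**(A)** Fix $t\in T$, and let each $x_j$, $j\in[D]$, lie between the endpoints of $W_j(t+a_j)$. If $\omega=t+a_j$, then the event $\{X_{j'}\le x_{j'}\text{ for all }j'\in[D]\}$ occurs exactly when $X_j\le x_j$. If $\omega\notin\{t+a_1,\dots,t+a_D\}$, its occurrence does not depend on the choice of such thresholds.

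The first assertion follows from (5). The second holds because in that case no $X_j$ lies in $W_j(t+a_j)$.

#### A.3.2 Localization of the factors

For $i\in[m]$ and $j\in[D]$, let $H_{i,j}$ be a block $B$ of coordinate $j$ that maximizes $\mathbb P[Y_j\in B\mid I_j=i]$.

**Lemma 2.** $\sum_{j=1}^D\mathbb P[Y_j\notin H_{I_j,j}]\le4D/q^2$.

*Proof.* Let $(\hat\omega,\hat\ell)$ be the address coordinates of $Y$. Fix $t\in T$. For $J\subseteq[D]$, let $S_J$ be the difference of two nested orthants. The larger has main thresholds at the upper endpoints of the windows $W_j(t+a_j)$. The smaller uses the lower endpoints instead for $j\in J$. By (A), $X\in S_J$ exactly when $\omega=t+a_j$ for some $j\in J$. Hence

$$
\mathbb P[Y\in S_{[D]}]\ge D/n-2\epsilon .
$$

For $\alpha\in[p]$ and $0\le u<k$, let $J(\alpha,u)=\{j:(a_j)_\alpha=u\}$. Consider the part of $S_{J(\alpha,u)}$ on which the $\alpha$th address coordinate differs from $t_\alpha+u$. It has probability zero under $X$, and its indicator is a signed sum of six orthant indicators. So it has probability at most $6\epsilon$ under $Y$.

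Suppose that $Y\in S_{[D]}$ lies in none of these $pk$ exceptional sets. Some $j$ has $Y_j\in W_j(t+a_j)$. Then $Y\in S_J$ for every $J$ containing $j$, which forces $\hat\omega=t+a_j$. Since $2+6pk\le4L$,

$$
\sum_j\mathbb P[\hat\omega=t+a_j,\ Y_j\in W_j(t+a_j)]\ge D/n-4L\epsilon .
$$

Sum over $t\in T$. By (4) and our assumption on $\epsilon$, we have $4nL\epsilon\le D/q^2$, so

$$
\sum_j\mathbb P[Y_j\in W_j(\hat\omega)]\ge D(1-2q^{-2}).
$$

Next fix $t\in T$ and $\ell_0\in[L]$. Take the difference of the orthants at the upper and lower endpoints of the blocks $B_j(t+a_j,\ell_0)$, $j\in[D]$, and require the last address coordinate to equal $\ell_0$. This set involves four orthants, and by (A) it has probability $D/(nL)$ under $X$. Thus

$$
\sum_j\mathbb P[\hat\ell=\ell_0,\ Y_j\in B_j(t+a_j,\ell_0)]\ge D/(nL)-4\epsilon .
$$

Summing over $t$ and $\ell_0$ gives

$$
\sum_j\mathbb P\Big[Y_j\in\bigcup_{\omega'\in\Omega}B_j(\omega',\hat\ell)\Big]\ge D(1-2q^{-2}).
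$$

Together, the two bounds give $\sum_j\mathbb P[Y_j\notin B_j(\hat\omega,\hat\ell)]\le4D/q^2$. Given $I_j$, the variable $Y_j$ is independent of $(\hat\omega,\hat\ell)$. Therefore $\mathbb P[Y_j\in B_j(\hat\omega,\hat\ell)]\le\mathbb P[Y_j\in H_{I_j,j}]$, and the lemma follows. ∎

#### A.3.3 A test inside one block

Let $B$ be a block of coordinate $j$, with endpoints $y_0$ and $y_0+s$. Define

$$
\Xi(y)=\sum_{i:\,H_{i,j}\ne B}\lambda_{i,j}\big(\varphi_{i,j}(y)-\varphi_{i,j}(y_0)\big),\qquad
v_{j,B}=\#\{i:H_{i,j}=B\}+1+\lfloor qm\,\Xi(y_0+s)\rfloor .
$$

Since $\Xi(y_0+s)=\mathbb P[Y_j\in B,\ H_{I_j,j}\ne B]$, Lemma 2 and (4) give

$$
\sum_j\sum_Bv_{j,B}\le D(m+nL)+qm\cdot\frac{4D}{q^2}\le Dm\Big(1+\frac5q\Big). \tag{6}
$$

**Lemma 3.** *There are random integers $U^+,U^-\in[y_0,y_0+s]$ and a pattern $h_{j,B}\in\{0,\frac12,1\}^s$ such that*

$$
\sum_{i=1}^m\lambda_{i,j}\,\big|\mathbb E\varphi_{i,j}(U^+)-\mathbb E\varphi_{i,j}(U^-)\big|\le\frac1{qm}, \tag{7}
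$$

$$
\mathbb E\sum_{c=1}^{U^+-y_0}h_{j,B}(c)-\mathbb E\sum_{c=1}^{U^--y_0}h_{j,B}(c)\ge\frac12\Big\lfloor\frac s{v_{j,B}}\Big\rfloor. \tag{8}
$$

*Proof.* Write $v=v_{j,B}$ and $b=\lfloor s/v\rfloor$. If $b=0$, take $U^\pm=y_0$ and any pattern. Otherwise put $y_\kappa=y_0+\kappa b$ for $0\le\kappa\le v$, and group these $v+1$ points into classes according to the value of $\lfloor qm\,\Xi(y_\kappa)\rfloor$.

Require $z\in\mathbb R^{v+1}$ to sum to zero on each class, and to satisfy $\sum_\kappa z_\kappa\varphi_{i,j}(y_\kappa)=0$ whenever $H_{i,j}=B$. These are at most $v$ homogeneous linear conditions, so there is a nonzero solution. Scale it so that $\sum_\kappa|z_\kappa|=2$ and $\sum_\kappa\kappa z_\kappa\ge0$.

The positive and negative parts of $z$ are probability vectors. Take them as the laws of $U^+$ and $U^-$ on the points $y_\kappa$. They give equal mass to each class, so we can couple $U^+$ and $U^-$ to lie in the same class.

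The terms of (7) with $H_{i,j}=B$ vanish. Because the factors are nondecreasing, the remaining terms sum to at most $\mathbb E|\Xi(U^+)-\Xi(U^-)|\le1/(qm)$.

For (8), choose $e_\kappa\in\{\pm1\}$ with $e_\kappa z_\kappa=|z_\kappa|$. Set

$$
h_{j,B}(c)=\tfrac12+\tfrac14(e_\kappa-e_{\kappa-1})\qquad\text{for }(\kappa-1)b<c\le\kappa b,\quad\kappa\in[v],
$$

and $h_{j,B}(c)=0$ for $c>vb$. The first $\kappa b$ entries sum to $\kappa b/2+(e_\kappa-e_0)b/4$. As $\sum_\kappa z_\kappa=0$, the left side of (8) equals

$$
\frac b2\sum_\kappa\kappa z_\kappa+\frac b4\sum_\kappa|z_\kappa|\ge\frac b2 .\qquad∎
$$

#### A.3.4 Adding the errors

Fix $t\in T$ and an array $h\in\{0,\frac12,1\}^{L\times s}$. Call a block $B=B_j(t+a_j,\ell)$ *matched* if $h(\ell,\cdot)=h_{j,B}$.

For each $j\in[D]$, choose a matched block in $W_j(t+a_j)$ that maximizes $\lfloor s/v_{j,B}\rfloor$. Let $b_j(t,h)$ be this maximum, and let $U_j^\pm$ be the variables that Lemma 3 gives for that block. If no block is matched, put $b_j(t,h)=0$ and let both $U_j^\pm$ equal the lower endpoint of the window.

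Define two random points $x^+$ and $x^-$, each with independent coordinates. The main coordinates of $x^\pm$ are $U_j^\pm$, and the address coordinates equal $N$. The selector coordinate $(\ell,c)$ is Bernoulli with mean $h(\ell,c)$, and is the same in both points.

The value of $X$ corresponding to $(\omega,\ell,c)$ satisfies all the selector inequalities with probability $h(\ell,c)$. Hence (A) and (8) give

$$
\mathbb EF(x^+)-\mathbb EF(x^-)\ge\frac1{2N}\sum_jb_j(t,h).
$$

For the model, independence of the coordinates gives

$$
\mathbb EG(x^\pm)=\sum_{i_1,\dots,i_d}A_{i_1,\dots,i_d}\prod_{j=1}^d\mathbb E\varphi_{i_j,j}(x_j^\pm).
$$

By (1) and (7), $\mathbb EG(x^+)-\mathbb EG(x^-)\le D/(qm)$. Consequently, for every $t$ and $h$,

$$
2\epsilon\ge\frac1{2N}\sum_jb_j(t,h)-\frac D{qm}. \tag{9}
$$

It remains to average (9) over uniformly chosen $t$ and $h$. Let $\bar v_{j,t}$ be the mean of $v_{j,B}$ over the $L$ blocks of $W_j(t+a_j)$. By Markov's inequality, at least $L/q$ of these blocks have $v_{j,B}\le\bar v_{j,t}/(1-1/q)$. They are matched independently, each with probability $3^{-s}$. So at least one of them is matched with probability at least $1-1/q$, and

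$$
\mathbb E_h\,b_j(t,h)\ge\Big(1-\frac1q\Big)^2\frac s{\bar v_{j,t}}-1 .
$$

For fixed $j$, different $t$ give different windows. By (6), the mean of $\bar v_{j,t}$ over $[D]\times T$ is therefore at most $m(1+5/q)/(|T|L)$. Jensen's inequality and (4) now give

$$
\frac1D\sum_j\mathbb E_{t,h}\,b_j(t,h)\ge\frac{(1-1/q)^2(1-q^{-2})}{1+5/q}\cdot\frac Nm-1\ge\Big(1-\frac9q\Big)\frac Nm .
$$

Substituting into (9) yields $2\epsilon\ge(1-11/q)D/(2m)$, which is (3). ∎

### A.4 Proof of Proposition 3

We will find a distribution that takes at most $\delta d$ values in each coordinate and whose CDF is within $2\varepsilon$ of $F$. Such a CDF belongs to $\mathcal T_{m,d}$ with $m\le\delta d$ and with point-mass factors. Lemma 1 with $r=1$ then gives an MDMA with error at most $3\varepsilon$, which suffices because $\varepsilon$ is arbitrary.

Put

$$
b=\lfloor\delta d/2\rfloor,\qquad K=\lceil4C_0^2/(\delta\varepsilon^2)\rceil,\qquad n=Kb,\qquad T=\lfloor b/K\rfloor .
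$$

For large $d$ we have $b\ge\delta d/4$ and $n,T\ge cd$, where $c=c(\varepsilon,\delta)>0$. By the sampling bound, there are $n$ points, with no ties in any coordinate, whose empirical CDF is within $\varepsilon$ of $F$. Index them by $\omega\in[n]$, and let $\rho_j(\omega)\in[n]$ be the rank of point $\omega$ in coordinate $j$.

#### A.4.1 Greedy refinement

We maintain sets $C_j\subseteq\{0,\dots,n\}$, which initially consist of the multiples of $K$. Write $\beta(y)=\lceil y/K\rceil$. For $x\in\{0,\dots,n\}^d$, let $\underline x_j$ be the largest element of $C_j$ not exceeding $x_j$, and let

$$
\Delta(x)=\{\omega:\rho(\omega)\le x,\ \rho(\omega)\not\le\underline x\}.
$$

Suppose that we round every rank up to the nearest element of $C_j$ and move the sample points to the corresponding order statistics. At a threshold with ranks $x$, this changes the empirical CDF by $|\Delta(x)|/n$.

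While some $x$ has $|\Delta(x)|>\varepsilon n$, perform the following round. Choose such an $x$, and for each $j$ with $x_j\notin C_j$, add to $C_j$ all $y$ with $\beta(y)=\beta(x_j)$.

If the process stops in fewer than $T$ rounds, each $C_j$ has at most $b+KT\le\delta d$ positive elements. The rounded sample is then the required distribution. It remains to show that $T$ rounds are impossible when $d$ is large.

#### A.4.2 Termination

Suppose that $T$ rounds occur, with chosen points $x^1,\dots,x^T$. Form a bipartite graph between $[T]$ and $[n]$ by joining $t$ to the elements of $\Delta(x^t)$, as computed at the start of round $t$. This graph has more than $\varepsilon Tn$ edges. Give each edge $(t,\omega)$ one colour $j$ for which $\underline x_j^t<\rho_j(\omega)\le x_j^t$.

Let $T_j$ be the set of rounds $t$ that began with $x_j^t\notin C_j$. The construction has three properties.

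1. The values $\beta(x_j^t)$, $t\in T_j$, are distinct.
2. An edge $(t,\omega)$ of colour $j$ has $t\in T_j$ and $\beta(\rho_j(\omega))=\beta(x_j^t)$.
3. An edge $(t,\omega)$ of any colour has $\beta(\rho_j(\omega))\le\beta(x_j^t)$ for every $j$.

In particular, each $t$ meets at most $K$ edges of a given colour, and each $\omega$ meets at most one.

Choose $\eta>0$ with $2\eta+2\eta/c<\varepsilon/2$, and apply the regularity lemma. Discard the following edges:

- all edges in pairs that are not $\eta$-regular or have density at most $\eta$;
- for each $j$ and each part $P\subseteq[T]$, the edges of colour $j$ that meet $P_j$, where $P_j$ consists of the $\lceil\eta|P|\rceil$ elements of $P\cap T_j$ with smallest $\beta(x_j^t)$, or of all of them if there are fewer;
- for each $j$ and each part $Q\subseteq[n]$, the edges of colour $j$ that meet $Q_j$, where $Q_j$ consists of the $\lceil\eta|Q|\rceil$ elements of $Q$ with largest $\rho_j$.

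Since $KT\le n$, the number of discarded edges is at most

$$
2\eta Tn+d\big(K(\eta T+R)+\eta n+R\big)\le Tn\Big(2\eta+\frac{2\eta}c+\frac{(K+1)R}{c^2d}\Big).
$$

This is less than $\varepsilon Tn$ once $d$ is large in terms of $\varepsilon$ and $\delta$.

Thus some edge $(t,\omega)\in P\times Q$ survives. Let $j$ be its colour. Since $t\in(P\cap T_j)\setminus P_j$, we have $|P_j|\ge\eta|P|$. Also $|Q_j|\ge\eta|Q|$ and $\omega\notin Q_j$. For all $t'\in P_j$ and $\omega'\in Q_j$, properties 1 and 2 give

$$
\beta(x_j^{t'})<\beta(x_j^t)=\beta(\rho_j(\omega))\le\beta(\rho_j(\omega')).
$$

By property 3, the original graph has no edge between $P_j$ and $Q_j$. This is impossible, because $(P,Q)$ is $\eta$-regular with density greater than $\eta$. ∎

### A.5 Proof of Proposition 4

For the upper bound, put mass $1/2$ at each of $-z\mathbf 1$ and $z\mathbf 1$. For any $F\in\mathcal F_d$ and large enough $z$, the resulting CDF is within $1/2$ of $F$. Lemma 1 gives $\mathcal E(m,d)\le1/2$ for $m\ge2$.

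For the lower bound, let $([n],E)$ be any graph whose edges are partitioned into induced matchings $M_1,\dots,M_d$, some of which may be empty. We claim that, for every $\eta>0$,

$$
2\,\mathcal E(m,d)\ge\frac{2|E|}{n^2}-\frac{dm\log(d+1)}{n^2\log(1+\eta)}-2\eta. \tag{10}
$$

Take $N=n$ and draw $\omega$ uniformly from $[n]$. Put $X_j=\omega$ if $M_j$ covers $\omega$, and $X_j=0$ otherwise. Given $G\in\mathcal T_{m,d}$, call a pair $(j,y)\in[d]\times[n]$ *marked* if, for some $i$,

$$
\varphi_{i,j}(y)-\varphi_{i,j}(y-1)>\eta\big(1-\varphi_{i,j}(y)+1/d\big).
$$

The function $1-\varphi_{i,j}+1/d$ is nonincreasing with values in $[1/d,\,1+1/d]$, and it drops by a factor greater than $1+\eta$ at each such $y$. Hence there are at most $dm\log(d+1)/\log(1+\eta)$ marked pairs.

For each vertex $t$, define two integer points $u(t)\ge u'(t)$. If $M_j$ does not cover $t$, put $u_j(t)=u'_j(t)=n$. Otherwise let $u_j(t)$ be the partner of $t$ in $M_j$, and put

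$$
u'_j(t)=\begin{cases}u_j(t)&\text{if }(j,u_j(t))\text{ is marked},\\ u_j(t)-1&\text{otherwise}.\end{cases}
$$

*The model changes little between these points.* Consider one product in $G$, and let $\alpha_j\ge\alpha_j'$ be the values of its factors at $u(t)$ and $u'(t)$. Then

$$
\prod_j\alpha_j-\prod_j\alpha'_j\le\sum_j(\alpha_j-\alpha_j')\prod_{j'\ne j}\alpha_{j'}\le\eta\sum_j(1-\alpha_j)\prod_{j'\ne j}\alpha_{j'}+\eta\le2\eta .
$$

The last sum is at most one because it is the probability that exactly one of $d$ independent events fails. Averaging over $A$ gives $G(u(t))-G(u'(t))\le2\eta$.

*The target changes by much more.* Suppose that $\{t,\omega\}\in M_j$. No other matching covers both $t$ and $\omega$, since the matchings are induced and edge-disjoint. So for $j'\ne j$, either $X_{j'}=0$ or $u_{j'}(t)=n$. Also $X_j=u_j(t)$. Thus $X\le u(t)$, and $X\not\le u'(t)$ unless $(j,\omega)$ is marked. Each marked pair excludes at most one ordered pair $(t,\omega)$, so

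$$
\frac1n\sum_t\big(F(u(t))-F(u'(t))\big)\ge\frac{2|E|}{n^2}-\frac{dm\log(d+1)}{n^2\log(1+\eta)} .
$$

The left side is at most $2\epsilon+2\eta$. This proves (10).

Finally, use the graphs of [15] with $\alpha=\delta/2$, and take the largest admissible $n$ with $n^{1+\delta/2}\le d$. Then $2|E|/n^2\to1$ and $n\ge C^{-2}d^{1/(1+\delta/2)}$. Since $2/(1+\delta/2)>2-\delta$, the middle term of (10) tends to zero uniformly over $m\le d^{1-\delta}$. Letting $d\to\infty$ and then $\eta\to0$ completes the proof. ∎
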